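# MAP Inference via Exact Continuous Reformulations: A Trichotomy for Stationary Points and Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum a posteriori (MAP) inference can be rewritten exactly as a continuous nonconvex program, for example by intersecting the local marginal polytope with a sphere. Algorithms for such programs stop at stationary points or local optima. We determine how good these points can be guaranteed to be, over all exact reformulations of polynomial size whose objective is affine in the log potentials, for every finite family of nonnegative factor types. At Karush–Kuhn–Tucker (KKT) points, the best approximation ratio equals the integrality ratio of the local marginal polytope. At stationary points of order two or three, it equals the integrality ratio of constant-degree sum-of-squares. At order four, it equals one. The same three values govern local optima, according to whether the Kurdyka–Łojasiewicz (KL) exponent at the global optima is below $1/2$, in $[1/2,3/4)$, or at least $3/4$, with strict complementarity required from $1/2$ on. No complexity assumption is used. We also give one distribution of Ising models on which every exact reformulation over a smooth manifold of subexponential dimension has exponentially many poor second-order stationary points.

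## 1 Introduction

The linear programming (LP) relaxation of MAP inference over the local marginal polytope [3] is tractable, but its optimum may be fractional. Wu, Shen, Zhang and Ghanem [1] remove the fractional points with a single $\ell_2$-sphere constraint. Their program, LS-LP, has the same optimum as MAP inference. They analyze the convergence of an alternating direction method to an approximate KKT point, with a rate that depends on a KL exponent of the augmented Lagrangian.

Neither exactness nor convergence says how good the final point is. In LS-LP, every labeling is a KKT point (Proposition 1). One may hope to repair this with other constraints, more variables or a stronger stopping condition. We ask how far any such repair can go. Can an exact reformulation guarantee more than the relaxation it replaces, and can it do so while keeping fast local convergence?

Table 1 gives the answer. Here $\gamma_{\rm LP}$ and $\gamma_{\rm SDP}$ are the integrality ratios of the local marginal polytope and of constant-degree sum-of-squares.

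**Table 1.** Best approximation ratio over all exact reformulations of polynomial size.

| Stationary points of order | Local optima, with KL exponent at the global optima | Best ratio | Max-Cut | Max-3SAT |
|---|---|---|---|---|
| $1$ (KKT) | $p<1/2$ | $\gamma_{\rm LP}$ | $1/2$ | $7/8$ |
| $2$ or $3$ | $1/2\le p<3/4$ | $\gamma_{\rm SDP}$ | $\ge0.878$ | $7/8$ |
| $4$ or more | $p\ge3/4$ | $1$ | $1$ | $1$ |

We make three contributions. **1)** We show that the optimality conditions at one point of an exact reformulation encode a convex relaxation for all instances, with the same guarantee. This gives the upper bounds in Table 1. **2)** We construct matching reformulations. One has no spurious local optimum for almost every instance and has KL exponent $3/4$, so both thresholds are sharp. **3)** For Ising models and smooth feasible sets, we prove an exponential average-case bound by a direct argument.

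## 2 Related Work

Exact continuous reformulations include LS-LP [1], the $\ell_p$-box program [2], multilinear programs [4, 5] and programs of Motzkin–Straus type [6, 7]. Their local optima have been studied for particular formulations, as in [8], and traps are known for broad classes of variational quantum circuits [9]. General limits on local search follow from complexity assumptions [10]. Such arguments cannot give the bound $1/2$ for Max-Cut, where the ratio $0.878$ is efficiently attainable [29]. We know of no earlier unconditional classification over all reformulations.

Our upper bounds use the theory of extended formulations [11–13]. General linear and semidefinite relaxations are compared with hierarchies in [14–16], and recent size bounds appear in [19, 20]. Ghosh and Tulsiani [17] showed that polynomial-size LPs do not improve on the basic LP. These results concern convex programs. Closest to our approach are Ventura and Eisenbrand [21] and Walter and Weltge [22], who study LPs that test the optimality of one vertex of a polytope. We extract approximate tests of this kind from nonconvex programs, and we pass from the tests to actual local optima.

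The effect of a parametrization on stationary points is studied in [24]. Our second construction uses the factorization of Burer and Monteiro [23], and our third uses the conflict graph of [32]. Order four is known to be a computational boundary: approximate third-order points of unconstrained problems can be found efficiently, whereas fourth-order conditions are NP-hard [25, 26]. Appendix A.4 uses a variant of the fact that exponent $1/2$ forces a Morse–Bott structure [28].

## 3 Background

### 3.1 Factor Graph

Fix a state set $[q]$ and a finite family $\Gamma$ of nonzero tables $\psi:[q]^r\to[0,1]$ with arities $1\le r\le k$. The complete factor graph $G$ on $n\ge k$ variables has one factor $\alpha$ for each table and each tuple of distinct variables of the right length. Let $\mathcal F_n$ be the set of factors. A labeling $x\in[q]^n$ has the feature vector $\phi(x)=(\psi_\alpha(x_\alpha))_{\alpha\in\mathcal F_n}$.

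An *instance* is a weight vector $\theta$ in the probability simplex $\Theta_n$ on $\mathcal F_n$. Write

$$\theta(x)=\langle\theta,\phi(x)\rangle,\qquad \mathrm{MAP}(\theta)=\max_x\theta(x).$$

A uniformly random labeling shows that $\mathrm{MAP}(\theta)$ is at least a positive constant depending on $\Gamma$.

The *cell* of $x$ is the polytope $N_x=\{\theta\in\Theta_n:\theta(x)=\mathrm{MAP}(\theta)\}$. Interiors and null sets are taken in the affine hull of $\Theta_n$. A cell is *full* if its interior is nonempty. The full cells cover $\Theta_n$, since their union is closed and dense.

### 3.2 Convex Relaxations of MAP Inference

The local marginal polytope $\mathcal L_G$ consists of distributions $\mu_i$ and $\mu_\alpha$ such that $\mu_\alpha$ has marginal $\mu_i$ at each of its variables. Put $\theta(\mu)=\sum_\alpha\theta_\alpha\mathbb E_{\mu_\alpha}\psi_\alpha$ and $\mathrm{LP}(\theta)=\max_{\mu\in\mathcal L_G}\theta(\mu)$.

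Let $\mathcal V_D$ be the span of the functions of at most $D$ variables, where $D\ge k$. The bound $\mathrm{SOS}_D(\theta)$ is the maximum of $\tilde{\mathbb E}\theta$ over linear functionals on $\mathcal V_{2D}$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ for all $g\in\mathcal V_D$. Define

$$\gamma_{\rm LP}=\inf_{n,\theta}\frac{\mathrm{MAP}(\theta)}{\mathrm{LP}(\theta)},\qquad \gamma_{\rm SDP}=\sup_D\,\inf_{n,\theta}\frac{\mathrm{MAP}(\theta)}{\mathrm{SOS}_D(\theta)}.$$

For Max-Cut, $\gamma_{\rm LP}=1/2$ and $\gamma_{\rm SDP}\ge0.878$ [29]. For Max-3SAT with exactly three literals per clause, both equal $7/8$ [34].

### 3.3 Kurdyka–Łojasiewicz Inequality

**Definition 1.** Let a smooth function $f$ have a local minimum $f(z)=0$ on a polyhedron $P$. It has *KL exponent* $p\in[0,1)$ at $z$ if, for some $c>0$,

$$\operatorname{dist}\big(0,\nabla f(w)+\mathcal N_P(w)\big)\ge c\,f(w)^p$$

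for all $w\in P$ near $z$ with $f(w)>0$. Here $\mathcal N_P$ is the normal cone.

**Remark.** An exponent implies all larger ones. Exponents $0$ and $1/2$ are the usual hypotheses for finite and linear convergence [27]. If $P=\mathbb R^d$ and $\nabla^2f(z)\succ0$, then $f$ has exponent $1/2$. If $f(w)\ge c\|w-z\|$ on $P$ near $z$, then $f$ has exponent $0$. Indeed, for nearby $w$ we have $\nabla f(w)^\top(w-z)\ge\frac c2\|w-z\|$, while $w-z$ is orthogonal to $\mathcal N_P(w)$.

## 4 MAP Inference via Exact Reformulations

### 4.1 A General Form

**Definition 2.** A *reformulation* on $n$ variables is a program

$$\max_z\ F_\theta(z)=\langle\theta,\Phi(z)\rangle\quad\text{s.t.}\quad z\in Z=\{z\in P:\ h(z)=0\}.\tag{1}$$

Here $P\subseteq\mathbb R^d$ is a polyhedron with $m$ inequalities, the maps $\Phi$ and $h$ are smooth near $P$, and none of these depends on $\theta$. Its *size* is $d+m$. It is *exact* if the maximum is attained and equals $\mathrm{MAP}(\theta)$ for every $\theta\in\Theta_n$.

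Since the weights sum to one, this covers every objective that is affine in $\theta$, including fixed penalties. Nonlinear inequalities are covered by slack variables. The number of equations is not counted, and $\Phi$ and $h$ need not be computable.

**Lemma 1.** *Let (1) be exact and let $N_x$ be full. For every $\theta\in\operatorname{int}N_x$, the set of global maximizers is $S_x=\{z\in Z:\Phi(z)=\phi(x)\}$. In particular, $S_x\ne\emptyset$.*

*Proof.* Points of $S_x$ are clearly maximizers. Conversely, let $z$ be a maximizer for $\theta$. The linear function $\theta'\mapsto\langle\theta',\phi(x)-\Phi(z)\rangle$ is nonnegative on $N_x$ and vanishes at an interior point. It therefore vanishes on $\Theta_n$, so $\Phi(z)=\phi(x)$. ∎

### 4.2 KKT and Higher-Order Conditions

For $\eta=(\theta,\lambda,\rho)$, the augmented Lagrangian is

$$L_\eta(z)=F_\theta(z)+\lambda^\top h(z)-\tfrac\rho2\|h(z)\|^2.$$

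It is linear in $\eta$. At a feasible point $z$, let $T$ be the tangent cone of $P$ and let $U=T\cap(-T)$.

**Definition 3.** A point $z\in Z$ is *stationary of order $j$* for $\theta$ if some $\eta=(\theta,\lambda,0)$ satisfies two conditions.

1. $\nabla L_\eta(z)^\top u\le0$ for all $u\in T$.
2. For $2\le i\le j$, every smooth curve $c:(-1,1)\to P$ with $c(0)=z$ and $h(c(t))=O(|t|^i)$ satisfies $L_\eta(c(t))\le L_\eta(z)+o(|t|^i)$.

Order one is the KKT condition. Every curve in $P$ through $z$ has $c'(0)\in U$ and $c''(0)\in T$. Hence order two adds exactly the usual condition $\nabla^2L_\eta(z)\preceq0$ on $U\cap\ker\nabla h(z)$. Local maximizers are stationary of all orders if $h$ is absent. By the implicit function theorem, the same holds if the active constraints have independent gradients.

**Definition 4.** A point $z\in Z$ *has exponent $p$* for $\theta$ if, for some $\lambda$ and all large $\rho$, the function $f=L_\eta(z)-L_\eta$ has a local minimum on $P$ at $z$ with KL exponent $p$. For $p\ge1/2$ we also require strict complementarity: $\nabla f(z)^\top u>0$ for all $u\in T\setminus U$.

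The multipliers are held fixed here, whereas the exponent in [1] refers to primal and dual variables jointly. Strict complementarity is vacuous when $P=\mathbb R^d$.

**Definition 5.** An exact reformulation is *of order $j$* if, for almost every $\theta$, all its global maximizers are stationary of order $j$. It is *of exponent $p$* if $\Phi$ and $h$ are real analytic and, for almost every $\theta$, all its global maximizers have exponent $p$.

Being of order $j$ only says that the stopping condition accepts the true solutions. Neither property restricts the other points.

### 4.3 The $\ell_2$-Sphere Program

On $\mathcal L_G$, the sphere constraint of [1] is equivalent to $e(\mu)=0$, where $e(\mu)=\sum_i(1-\|\mu_i\|^2)$. Thus LS-LP is (1) with $P=\mathcal L_G$, $h=e$ and $F_\theta(\mu)=\theta(\mu)$. Let $\mu^x$ be the vertex of $\mathcal L_G$ that represents $x$.

**Proposition 1.** *In LS-LP, for every $\theta$ and $x$, the point $\mu^x$ is stationary of all orders and has exponent $0$.*

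*Proof.* Given $\mu$, let $x_i$ be a most likely state under $\mu_i$. Then

$$1-\mu_\alpha(x_\alpha)\le\sum_i(1-\mu_i(x_i))\le e(\mu)$$

for every $\alpha$. Consequently, for some $c=c(n)>0$,

$$\theta(\mu)-2e(\mu)\le\theta(x)-e(\mu),\qquad e(\mu)\ge c\|\mu-\mu^x\|.\tag{2}$$

With $\lambda=-2$, the Lagrangian therefore decreases linearly away from each $\mu^x$. ∎

## 5 Three Reformulations

### 5.1 Attaining the LP Ratio

For $0<\beta<\gamma_{\rm LP}$, consider

$$\max\ (1-t)\big(\theta(\mu)-2e(\mu)\big)+\beta\,\theta(\nu)\quad\text{s.t.}\quad\mu\in\mathcal L_G,\ \ 0\le t\le1,\ \ \nu\in t\mathcal L_G,\tag{3}$$

where $\theta(\cdot)$ is extended linearly. The feasible set is a polytope of polynomial size.

**Proposition 2.** *Program (3) is exact, of every order and of exponent $0$. Its KKT points, and hence its local maximizers, have value at least $\beta\,\mathrm{MAP}(\theta)$.*

*Proof.* By (2),

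$$\mathrm{MAP}(\theta)-F_\theta\ge(1-t)e(\mu)+t(1-\beta/\gamma_{\rm LP})\,\mathrm{MAP}(\theta).$$

So the global maximizers have $t=0$ and $\mu=\mu^x$ with $x$ optimal. Since $\|\nu\|=O(t)$, the objective decreases linearly away from each of them.

For fixed $\mu$, the program is an LP in $(t,\nu)$. A KKT point solves this LP, so its value is at least $\beta\,\mathrm{LP}(\theta)$. ∎

### 5.2 A Quartic Encoding of Labelings

Create a node $a=(\alpha,c)$ for each factor $\alpha$ and each configuration $c$ of its variables. Give it weight $\omega_a=1+\theta_\alpha\psi_\alpha(c)\in[1,2]$. Add a *marked* copy of each node, with weight $1$. Two nodes *conflict* if they give different states to a variable, or if both are marked.

The maximal conflict-free sets are the sets $I(x,\alpha)$, consisting of all unmarked nodes that agree with a labeling $x$ together with the marked copy of $(\alpha,x_\alpha)$. Such a set has weight $W+\theta(x)$, where $W=|\mathcal F_n|+1$. Define the quartic form

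$$Q(s,u)=\sum_a\omega_a(2s^2u_a^2-u_a^4)-5\sum_{\{a,b\}\text{ conflict}}u_a^2u_b^2-Ws^4,$$

and write $w_a=u_a^2$.

**Lemma 2.** *Let $C$ be a multilinear polynomial in $w$ with nonnegative coefficients. Suppose that $Q(s,\cdot)-C$ has zero gradient and negative semidefinite Hessian at $u$. Then:*

1. *the support of $u$ is conflict-free;*
2. *$2\omega_a(s^2-w_a)=\partial C/\partial w_a$ for each $a$ in the support;*
3. *$2\omega_as^2\le\partial C/\partial w_a$ for each $a$ that can be added to the support without conflict.*

*Proof.* Suppose that conflicting nodes $a,b$ lie in the support. Then $w_a,w_b$ are local coordinates, and the second derivative in the direction $(1,-1)$ is at least $10-2\omega_a-2\omega_b>0$. This proves the first claim. The second is stationarity in $w_a$, and the third is the second-order condition in $u_a$. ∎

The function $Q(s,\cdot)$ tends to $-\infty$ at infinity, so it has a maximum. Lemma 2 with $C=0$ gives

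$$E(s,u):=s^4\,\mathrm{MAP}(\theta)-Q(s,u)\ge0.\tag{4}$$

Equality holds exactly when $w=s^2\mathbf 1_{I(x,\alpha)}$ for an optimal $x$. At such a point with $s=1$, the Hessian of $Q(1,\cdot)$ is diagonal. Its entries are $-8\omega_a$ on the support and at most $4\omega_a-10$ elsewhere, so it is negative definite.

### 5.3 Attaining the SDP Ratio

Let $0<\beta<\gamma_{\rm SDP}$, and choose $D$ with $\beta<\inf\mathrm{MAP}/\mathrm{SOS}_D$. Index moment matrices by the indicators $\mathbf 1[x_S=c]$ with $|S|\le D$, and let $r$ be their order. The trace of a moment matrix is a fixed multiple of $\tilde{\mathbb E}1$. After scaling,

$$\mathrm{SOS}_D(\theta)=\max\{\langle C_\theta,X\rangle:\ X\in\mathcal W,\ X\succeq0,\ \operatorname{tr}X=1\},\tag{5}$$

where $\mathcal W$ is a linear subspace and $C_\theta$ is linear in $\theta$. With $Y\in\mathbb R^{r\times2r}$, consider

$$\max\ t^2Q(1,u)+\beta\langle C_\theta,YY^\top\rangle\quad\text{s.t.}\quad t^2+\|Y\|_F^2=1,\ \ YY^\top\in\mathcal W.\tag{6}$$

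**Proposition 3.** *Program (6) is exact, of every order and of exponent $1/2$. Its second-order stationary points and its local maximizers have value at least $\beta\,\mathrm{MAP}(\theta)$.*

*Proof.* Write $v=\mathrm{MAP}(\theta)$. By the minimax theorem, (5) equals $\inf_{\Lambda\perp\mathcal W}\lambda_{\max}(C_\theta+\Lambda)$. So some $\Lambda\perp\mathcal W$ satisfies $M:=vI-\beta(C_\theta+\Lambda)\succ0$. With multipliers $-v$ and $\beta\Lambda$,

$$v-L_\eta=t^2E(1,u)+\langle M,YY^\top\rangle+\tfrac\rho2\|h\|^2\ge0.$$

Hence the program is exact, and its global maximizers are the points with $t=\pm1$, $Y=0$ and $E(1,u)=0$. They maximize the Lagrangian globally, so they are stationary of all orders. For $\rho>0$, the displayed function has a positive definite Hessian at each of them.

Now take any feasible point, with value $F$. Since $\dim\ker Y\ge r$, there is $Y'$ such that $YY'^\top=0$ and $Y'Y'^\top$ is optimal in (5). The curve $(t\cos\tau,\ u,\ Y\cos\tau+Y'\sin\tau)$ is feasible and has value

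$$F\cos^2\tau+\beta\,\mathrm{SOS}_D(\theta)\sin^2\tau.$$

This increases at second order unless $F\ge\beta\,\mathrm{SOS}_D(\theta)$. ∎

### 5.4 Removing All Spurious Optima

We place two copies of the quartic on an $\ell_4$-circle. An idle copy can then bring in any better labeling. The marked nodes prevent the two copies from resting on the same feature vector.

Let $B(u,u')=\sum u_a^2u_b'^2$, where the sum runs over marked nodes $a=(\alpha,c)$ and unmarked nodes $b=(\alpha,c')$ of the same factor with $\psi_\alpha(c)=\psi_\alpha(c')$. Put $C(u,u')=B(u,u')B(u',u)$ and consider

$$\max\ Q(s,u)+Q(s',u')-C(u,u')\quad\text{s.t.}\quad s^4+s'^4=1.\tag{7}$$

Call $\theta$ *generic* if $\theta(x)\ne\theta(x')$ whenever $\phi(x)\ne\phi(x')$. Almost every instance is generic.

**Proposition 4.** *Program (7) is exact, of every order and of exponent $3/4$. For generic $\theta$, all its fourth-order stationary points and all its local maximizers are global maximizers.*

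*Proof.* With $v=\mathrm{MAP}(\theta)$ and $\lambda=-v$,

$$f:=v-L_\eta=E(s,u)+E(s',u')+C(u,u')+\tfrac\rho2(s^4+s'^4-1)^2\ge0.$$

Equality is attained with $(s',u')=0$. This proves exactness, and it shows that global maximizers are stationary of all orders.

Let $\theta$ be generic, and take a fourth-order stationary point or a local maximizer. No feasible curve increases the objective there at order four or less.

*Supports.* The term $C$ is multilinear in $w$, because one factor involves only marked coordinates of $u$ and the other only unmarked ones. So Lemma 2 applies to both copies. The supports are conflict-free, with $w_a\le s^2$ and $w'_a\le s'^2$. In particular, $s=0$ forces $u=0$.

A conflict-free set has at most one marked node and at most one unmarked node per factor. Hence each factor of $C$ is at most $s^2s'^2$, and its derivative in $w_a$ is at most $s'^2$. Thus $\partial C/\partial w_a\le s^2$. If $s\ne0$, part 3 of Lemma 2 shows that the support of $u$ is a maximal set $I(x,\alpha)$. Likewise, if $s'\ne0$, the support of $u'$ is some $I(x',\alpha')$.

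*One copy is idle.* Suppose that $ss'\ne0$. Rescale the two copies so that $s^4=\tau$ and $s'^4=1-\tau$. The objective becomes

$$\tau A+(1-\tau)A'-\tau(1-\tau)C_0$$

for constants $A$, $A'$ and $C_0\ge0$. The first- and second-order conditions give $C_0=0$ and $A=A'$.

Now $C=0$, so $\partial C/\partial w_a=0$ on the support, and $w_a=s^2$ there. Hence $A=\theta(x)$, and similarly $A'=\theta(x')$. One factor of $C$ vanishes, so $\phi(x)$ and $\phi(x')$ differ at $\alpha$ or at $\alpha'$. This contradicts genericity.

*The active copy is optimal.* We may now assume that $(s',u')=0$, so the value is $\theta(x)$. Suppose that $\theta(y)>\theta(x)$, and choose $\alpha^*$ with $\phi_{\alpha^*}(y)\ne\phi_{\alpha^*}(x)$. Set $(s',u')=\tau(1,\mathbf 1_{I(y,\alpha^*)})$ and multiply $(s,u)$ by $(1-\tau^4)^{1/4}$. This curve is feasible and has $B(u',u)=0$. Its value $(1-\tau^4)\theta(x)+\tau^4\theta(y)$ increases at order four, a contradiction.

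*The exponent.* Let $\rho>0$. Near a global maximizer $(s_0,u_0,0,0)$, put $\xi=(s-s_0,u-u_0)$ and $\zeta=(s',u')$. Give $\xi$ weight two and $\zeta$ weight one. Then

$$f=f_2(\xi)+f_4(\zeta)+(\text{monomials of weight above four}),$$

where $f_2$ is quadratic and $f_4(\zeta)=E(\zeta)+C(u_0,u')$.

The form $f_2$ is the quadratic part of $s^4E(1,u/s)+\frac\rho2(s^4-1)^2$, so it is positive definite. The form $f_4$ is also positive definite. Indeed, if $\zeta\ne0$ and $E(\zeta)=0$, then $u'$ and $u_0$ both encode optimal labelings. Their feature vectors agree by genericity, so $C(u_0,u')>0$.

Put $\sigma^4=\|\xi\|^2+\|\zeta\|^4$. Near the maximizer, $f\asymp\sigma^4$, and Euler's identity gives $2\xi^\top\nabla_\xi f+\zeta^\top\nabla_\zeta f\asymp\sigma^4$. Therefore $\|\nabla f\|\ge c\sigma^3\ge c'f^{3/4}$. ∎

## 6 Landscape Analysis

A *scheme* is a sequence of exact reformulations, one for each $n$, of size $n^{O(1)}$. Its *ratio* at a given kind of point is the supremum of all $\gamma$ such that, for every $n$ and almost every $\theta$, every point $z$ of that kind has $F_\theta(z)\ge\gamma\,\mathrm{MAP}(\theta)$.

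**Theorem 1.** *Fix a finite family $\Gamma$.*

*(a) Over all schemes of order $j$, the supremum of the ratio at stationary points of order $j$ is*

$$\gamma_{\rm LP}\ \text{ if }j=1,\qquad\gamma_{\rm SDP}\ \text{ if }j\in\{2,3\},\qquad1\ \text{ if }j\ge4.$$

*(b) Over all schemes of exponent $p$, the supremum of the ratio at local maximizers is*

$$\gamma_{\rm LP}\ \text{ if }p<\tfrac12,\qquad\gamma_{\rm SDP}\ \text{ if }\tfrac12\le p<\tfrac34,\qquad1\ \text{ if }p\ge\tfrac34.$$

*Proof.* Propositions 2–4 give the lower bounds. The upper bounds are proved in Appendix A, in four steps.

1. Fix $z\in S_x$. The first- or second-order conditions at $z$ define a convex set $K$ of instances. It contains $\operatorname{int}N_x$ and has a small linear or semidefinite description (A.2).
2. For every $\theta\in\operatorname{int}K$, the point $z$ is stationary of the required order (A.3), or is a local maximizer (A.4).
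3. One labeling $x$ is optimal for a copy of every smaller instance. A guarantee on its set $K$ therefore factors the slack matrix of the whole problem (A.5).
4. Such factorizations have superpolynomial size once the ratio exceeds $\gamma_{\rm LP}$ or $\gamma_{\rm SDP}$, respectively (A.6 and A.7). ∎

The poor points in the proof belong to $S_x$. An instance-independent decoding rule that is correct at global maximizers must send them to labelings with feature vector $\phi(x)$. Such decoding therefore does not improve them.

## 7 Results on Specific Models

### 7.1 Max-Cut and Max-3SAT

**Corollary 1.** *Fix $\varepsilon>0$. There is $\delta>0$ such that the following hold for large $n$, with ratios understood as in Theorem 1.*

1. *For Max-Cut, a reformulation of order $1$ or of exponent $p<1/2$ needs size $2^{n^\delta}$ to have ratio $1/2+\varepsilon$.*
2. *For Max-3SAT, a reformulation of order $j\le3$ or of exponent $p<3/4$ needs size $2^{\delta n}$ to have ratio $7/8+\varepsilon$.*

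*Proof.* By Lemma 4 in Appendix A.5, it suffices to bound the ranks of slack matrices from below.

For Max-Cut, [18] gives instances on $n_0$ variables with optimum at most $1/2+\varepsilon'$ and Sherali–Adams value at least $1-\varepsilon'$ at level $n_0^{\Omega(1)}$, for every fixed $\varepsilon'>0$. Use these instances in Appendix A.6 with $b=\Theta(\log n_0)$.

For Max-3SAT, the slack matrix with $7/8<s<c<1$ has psd rank $2^{\Omega(n)}$ by [20, Main Theorem 3(ii) and Appendix A]. ∎

### 7.2 Ising Models on Smooth Manifolds

We now allow signed couplings. For $x\in\{\pm1\}^n$, write $J(x)=\sum_{i<j}J_{ij}x_ix_j$. A *smooth exact reformulation* is a $d$-dimensional manifold without boundary together with smooth functions $F_J$, affine in $J$, such that $\max F_J=\max_xJ(x)$ whenever $\|J\|_1\le1$. One example is the expected value of $J$ under any smoothly parametrized distribution that can represent every labeling exactly.

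Let $n=2m\ge8$ and $\kappa\ge2$. Put $\sigma_i=(x_{2i-1}-x_{2i})/2$, and call $x$ *aligned* if $\sigma=0$. For independent uniform signs $\epsilon_i$, define

$$J_0(x)=\sum_{i=1}^mx_{2i-1}x_{2i},\qquad J^\epsilon(x)=\frac1\nu\Big(J_0(x)+a\sum_{j<i}\epsilon_i\epsilon_j\sigma_i\sigma_j\Big),$$

where $a=2(\kappa+1)/(m-1)$ and $\nu=(\kappa+2)m$. Then $\|J^\epsilon\|_1=1$. This distribution does not depend on the reformulation.

For each $x$, let $J^x_{ij}=x_ix_j/n^2$, and fix a global maximizer $z_x$ of $F_{J^x}$.

**Theorem 2.** *In every smooth exact reformulation, each aligned $x$ satisfies $0<F_{J^\epsilon}(z_x)\le\mathrm{MAP}(J^\epsilon)/\kappa$. With probability at least $1-d\,e^{-n/(18\kappa^2)}$, the point $z_x$ is second-order stationary for $J^\epsilon$. The expected number of distinct such stationary points is at least $\big(1-d\,e^{-n/(18\kappa^2)}\big)2^{n/2-1}$.*

*Suppose also that the reformulation is analytic and that $F_{J^x}(z_x)-F_{J^x}$ has KL exponent below $3/4$ at $z_x$. Then, on the same event, $z_x$ is a local maximizer for $(1-\delta)J^\epsilon+\delta J^x$ for every $\delta\in(0,1]$.*

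*Proof.* The instance $J^x$ is interior to the cell of $x$. As in Lemma 1, $F_J(z_x)=J(x)$ for all $J$. So $z_x$ determines $x$ up to sign, and it is a global maximizer throughout the cell. The gradient of $F_J$ at $z_x$ is affine in $J$ and vanishes on an open set, so it always vanishes. The matrix $H(J)=-\nabla^2F_J(z_x)$ is affine in $J$ and positive semidefinite on the cell.

We have $J_0=m-2\sum_i\sigma_i^2$. Under $J^\epsilon$, aligned labelings have value $m/\nu$, and the labeling with $\sigma=\epsilon$ has value $\kappa m/\nu$. This proves the bound on the value.

Let $D_i=\sigma_i\sum_{j<i}\epsilon_j\sigma_j$. Since $|D_i|\le\sum_j\sigma_j^2$, every aligned labeling is optimal for both instances $(J_0\pm2D_i)/\nu$. These instances have $\ell_1$-norm at most one. Put

$$M=H(J_0/\nu),\qquad X_i=H\big((J_0+2D_i)/\nu\big)-M.$$

Then $-M\preceq X_i\preceq M$, and $H(J^\epsilon)=M+\frac a2\sum_i\epsilon_iX_i$.

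Write $X_i=M^{1/2}Y_iM^{1/2}$, where $Y_i$ is symmetric, has norm at most one and depends only on $\epsilon_1,\dots,\epsilon_{i-1}$. We follow the method of Ahlswede and Winter [30]. Applying the Golden–Thompson inequality and averaging over $\epsilon_m,\dots,\epsilon_1$ in turn gives

$$\mathbb E\operatorname{tr}\exp\Big(-t\sum_i\epsilon_iY_i\Big)\le d(\cosh t)^m\le d\,e^{mt^2/2}.$$

Hence $\sum_i\epsilon_iY_i$ has an eigenvalue below $-2/a$ with probability at most $d\,e^{-2/(a^2m)}\le d\,e^{-n/(18\kappa^2)}$. Outside this event, $H(J^\epsilon)\succeq0$.

For the last claim, apply the argument of Appendix A.4 in a chart. Take $P=\mathbb R^d$, no equations, $\eta_0=J^x$ and $\eta_1=J^\epsilon$, and let $\mathcal A$ be the interior of the cell. ∎

### 7.3 Discussions

**1) Singular constraints add power.** By Theorem 2, smooth reformulations of polynomial dimension guarantee only $O(\sqrt{\log n/n})$ at second-order stationary points of Ising models. Now take (6) with the basic semidefinite relaxation, and replace $Q(1,u)$ by $J(u)$ subject to $u_i^2=1$. By [31], this program is exact for some $\beta=\Omega(1/\log n)$, and the curve in Proposition 3 shows that it guarantees $\beta$.

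**2) Strict complementarity is needed.** In (7), use the squares of the coordinates as nonnegative variables. Local maximizers remain global for generic instances. The Euler argument of Proposition 4 now gives KL exponent $1/2$, but strict complementarity fails.

**3) The results concern landscapes.** They bound every guarantee that follows from stationarity or local optimality alone, including approximate stationarity. They do not determine which point an algorithm reaches from a particular start. They also do not cover inexact programs, or penalties tuned nonlinearly to the instance.

**4) The constructions concern objective values.** A stationary point of (3) or (6) may still need rounding. Program (7) is not an efficient algorithm, since finding its ascent direction amounts to finding a better labeling.

## 8 Conclusions

In the worst case, the KKT points of a polynomial-size exact reformulation guarantee no more than the local marginal polytope. Second-order conditions raise the limit to that of semidefinite programming, and third-order conditions add nothing. Spurious local optima can be removed for almost every instance. Whenever $\gamma_{\rm SDP}<1$, doing so requires a KL exponent of at least $3/4$ or the loss of strict complementarity. The best ratio for a fixed family $\Gamma$ on smooth feasible sets remains open.

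## Appendix A: Proof of the Upper Bounds

The *linear case* is $j=1$ in Theorem 1(a), or $p<1/2$ in Theorem 1(b). The *semidefinite case* is $j\in\{2,3\}$, or $1/2\le p<3/4$.

### A.1 Known Results

The nonnegative rank of a matrix $M$ is the least $r$ such that $M_{ab}=\langle A_a,B_b\rangle$ with vectors in $\mathbb R_+^r$. Its psd rank is defined in the same way with positive semidefinite matrices of order $r$. Adding a nonnegative rank-one matrix raises either rank by at most one.

**(F1) [11–13].** Let $K$ be a linear image of a polyhedron with $r$ inequalities. A matrix obtained by evaluating affine functions that are nonnegative on $K$ at points of $K$ has nonnegative rank at most $r+1$. The same holds for psd rank if the polyhedron is replaced by a spectrahedron of order $r$. Equations are not counted.

**(F2) [15, Theorem 1.7].** There are constants $c_1,c_2>0$ and Boolean functions $g_b$ on $\{0,1\}^b\times\{0,1\}^b$ with the following property. Let $f:\{0,1\}^\ell\to\mathbb R_+$ have mean one. Suppose that $f+1/\ell$ is not a sum of nonnegative functions of at most $D$ bits each. For $b\ge c_2\log\ell$, the matrix with $(u,w)$ entry $f(g_b(u_1,w_1),\dots,g_b(u_\ell,w_\ell))$ has nonnegative rank at least $2^{c_1b(D-8\deg f)}$.

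**(F3) [16, Theorem 1.8].** Suppose that $f:\{0,1\}^\ell\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $D$. For $N\ge2\ell$, consider the matrix with entries $f(w_S)$, where $S\in\binom{[N]}\ell$ and $w\in\{0,1\}^N$. Its psd rank is at least $c_f(N/\log N)^{(D-1)/2}$, with $c_f>0$.

### A.2 A Convex Set of Instances

Fix a full cell $N_x$ and a point $z\in S_x$. By Lemma 1, $z$ is a global maximizer throughout $N_x$, and $F_\theta(z)=\theta(x)$ for every $\theta$.

Define a set $\mathcal A$ of parameters $\eta$ with $\theta\in\operatorname{int}N_x$ as follows. In part (a), it consists of those that certify stationarity of order $j$ at $z$. In part (b), it consists of those for which $z$ locally maximizes $L_\eta$ on $P$. By Definition 5, almost every $\theta\in N_x$ occurs in $\mathcal A$.

Let $a_i$ be the outer normals of the inequalities of $P$ that are active at $z$. Let $\mathcal B$ consist of the points $\eta$ in the affine hull of $\mathcal A$ such that

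$$\theta\ge0,\qquad\nabla L_\eta(z)=\sum_i\nu_ia_i\ \text{ for some }\nu\ge0.$$

In the semidefinite case, we also require $\nabla^2L_\eta(z)\preceq0$ on a subspace. This subspace is $U\cap\ker\nabla h(z)$ in part (a), and $U$ in part (b).

Let $K\subseteq\Theta_n$ be the projection of $\mathcal B$ to $\theta$. All these conditions are linear or semidefinite in $(\eta,\nu)$. So $K$ has a linear or semidefinite description, according to the case, of size at most $d+m+|\mathcal F_n|$.

Since $\mathcal A\subseteq\mathcal B$, the convex set $K$ contains a dense subset of $N_x$. Hence $\operatorname{int}N_x\subseteq K$.

### A.3 Stationarity on the Interior

Consider part (a). For $j\le2$, the point $z$ is stationary of order $j$ for every $\theta\in K$, by construction.

Let $j=3$, and take $\eta\in\mathcal B$ with $\theta\in\operatorname{int}K$. For a curve $c$ in $P$ with $c(0)=z$ and $h(c(t))=O(|t|^3)$, expand

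$$L_\eta(c(t))-L_\eta(z)=b_1t+b_2t^2+b_3t^3+o(|t|^3).$$

The coefficients are linear in $\eta$, and $b_1,b_2$ depend only on $\theta$. On $K$ we have $b_1=0$ and $b_2\le0$.

If $b_2(\theta)<0$, the third-order inequality holds. Otherwise $b_2$ vanishes at an interior point of $K$, so it vanishes identically. Since $t$ takes both signs, $b_3=0$ on $\mathcal A$, and hence on its affine hull. Thus $z$ is stationary of order three.

### A.4 Local Maximality on the Interior

Consider part (b). Translate so that $z=0$. Then $P$ agrees with $T$ near $0$, and all statements below are local at $0$. Put $f_\eta=L_\eta(0)-L_\eta$. Every $f_\eta$ vanishes on $S_x$.

Choose $\eta_0\in\mathcal A$ as in Definition 4, increase its penalty by one, and write $f=f_{\eta_0}$. Then $f\ge\frac12\|h\|^2$ on $T$. So the zeros of $f$ in $T$ are feasible and optimal, and by Lemma 1 they lie in $S_x$.

Every $\theta\in\operatorname{int}K$ is the projection of some

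$$\eta=(1-\delta)\eta_1+\delta\eta_0,\qquad\eta_1\in\mathcal B,\quad0<\delta\le1.$$

We show that $f_\eta\ge0$ on $T$. Since $L_\eta=F_\theta$ on $Z$, this makes $z$ a local maximizer for $\theta$.

*Reduction to a face.* Let $a=\nabla f(0)$ and $T_0=T\cap a^\perp$. Choose finitely many generators of $T$, and let $T_1$ be the cone generated by those outside $T_0$. On $T_1$ we have $a^\top u\ge c\|u\|$ for some $c>0$.

Every $u\in T$ can be written as $u'+u''$ with $u'\in T_0$ and $u''\in T_1$. Both parts are $O(\|u\|)$, because $a^\top u''=a^\top u$. The KKT condition for $\eta_1$ gives $\nabla f_\eta(0)^\top u''\ge\delta c\|u''\|$. By continuity of the gradient, $f_\eta(u)\ge f_\eta(u')$. It remains to prove that $f_\eta\ge0$ on $T_0$.

*The KL inequality on the face.* Let $V=\operatorname{span}T_0$ and $g=f|_V$. For small $u\in T_0$, the component $b$ of $\nabla f(u)$ orthogonal to $V$ is close to $a$. It is therefore nonnegative on every generator of $T$. It is also orthogonal to $u$, so $-b\in\mathcal N_P(u)$. Hence

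$$\|\nabla g(u)\|\ge c\,g(u)^p\qquad(u\in T_0,\ g(u)>0).\tag{8}$$

*The case $p<1/2$.* Suppose that $g\not\equiv0$. By analyticity, it has a lowest nonzero homogeneous part, of degree $r\ge2$. This part is nonzero at some $u\in T_0$, because $T_0$ has interior in $V$. Along that ray, $g(tu)\asymp t^r$ and $\|\nabla g(tu)\|=O(t^{r-1})$. Then (8) forces $p\ge1-1/r\ge1/2$, a contradiction. So $g\equiv0$. Thus $T_0$ lies locally in $S_x$, where $f_\eta$ vanishes.

*The case $1/2\le p<3/4$.* Strict complementarity gives $T_0=U$. Split $U=U_1\oplus U_2$ orthogonally, with $U_2=\ker\nabla^2g(0)$. The implicit function theorem gives an analytic map $\xi:U_2\to U_1$ with $\xi(0)=0$ and $\nabla_{U_1}g(\xi(w),w)=0$.

The function $\bar g(w)=g(\xi(w),w)$ is nonnegative and has zero Hessian at $0$. It also satisfies $\|\nabla\bar g(w)\|=\|\nabla g(\xi(w),w)\|$. If $\bar g\not\equiv0$, its lowest degree is at least four, and the ray argument gives $p\ge3/4$. Hence $\bar g\equiv0$, and the graph of $\xi$ lies in $S_x$.

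For each $\eta'\in\mathcal A$, the function $f_{\eta'}|_U$ is nonnegative and vanishes on this graph. Its gradient therefore vanishes there too. The same holds for $f_\eta|_U$, since $\eta$ is an affine combination of finitely many points of $\mathcal A$.

Finally, on $U_1$ we have $\nabla^2f_\eta(0)\succeq\delta\nabla^2g(0)\succ0$. So on each nearby fiber with $w$ fixed, $f_\eta$ is convex and has a critical point of value zero at $\xi(w)$. Thus $f_\eta\ge0$ on $U$.

### A.5 From One Labeling to All Instances

**Lemma 3.** *There is a constant $C_\Gamma$ such that, for $n'\ge C_\Gamma n$, some labeling $x\in[q]^{n'}$ and some set $A\subseteq[q]$ have the following properties.*

1. *The cell $N_x$ is full.*
2. *Each state of $A$ occurs at least $n$ times in $x$.*
3. *Every instance, on any number of variables, has an optimal labeling with all states in $A$.*

*Proof.* Call a set $A$ *deficient* if it violates the third property. For each deficient set, including the empty set, fix an instance $\theta^A$ that witnesses this. Take $qn$ disjoint copies of each $\theta^A$, give the copies equal weight, and pad to $n'$ variables. Choose a full cell $N_x$ that contains this instance. Then $x$ is optimal on every copy.

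Let $A$ be the set of states that occur at least $n$ times in $x$. Fewer than $qn$ variables have states outside $A$. If $A$ were deficient, each of the $qn$ copies of $\theta^A$ would contain such a variable. So $A$ is not deficient. ∎

The *slack matrix* $M^n_{c,s}$ has a row for each $\theta\in\Theta_n$ with $\mathrm{MAP}(\theta)\le s$, a column for each $y\in[q]^n$, and entries $c-\theta(y)$.

**Lemma 4.** *Suppose that a reformulation on $n'\ge C_\Gamma n$ variables has size $d+m$ and ratio at least $\gamma>0$. If $s<\gamma c$, every finite submatrix of $M^n_{c,s}$ has rank at most $d+m+|\mathcal F_{n'}|+3$. Rank means nonnegative rank in the linear case and psd rank in the semidefinite case.*

*Proof.* Take $x$ and $A$ from Lemma 3, and let $K$ be as in A.2. By A.3 and A.4, the guarantee applies to $z$ for almost every $\theta'\in\operatorname{int}K$. By continuity,

$$\theta'(x)\ge\gamma\,\mathrm{MAP}(\theta')\qquad(\theta'\in K).\tag{9}$$

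Name distinct variables $(i,a)\in[n]\times A$ so that $x_{(i,a)}=a$. For $y\in[q]^n$, choose a labeling $\hat y$ with $\hat y_{(i,a)}=y_i$. By (9), the linear function

$$\ell_y(\theta')=\theta'(x)-\gamma\,\theta'(\hat y)$$

takes values in $[0,1]$ on $K$.

Given $\theta\in\Theta_n$, choose an optimal labeling $y^*\in A^n$. Let $\hat\theta$ be the copy of $\theta$ on the variables $(i,y_i^*)$. Then

$$\hat\theta\in N_x,\qquad\hat\theta(x)=\mathrm{MAP}(\theta),\qquad\hat\theta(\hat y)=\theta(y).$$

Fix $\theta^\circ\in\operatorname{int}N_x$ and put $\delta=\gamma c-s>0$. The point $\tilde\theta=(\hat\theta+\delta\theta^\circ)/(1+\delta)$ lies in $\operatorname{int}N_x\subseteq K$, and

$$\gamma\big(c-\theta(y)\big)=(1+\delta)\,\ell_y(\tilde\theta)+\delta\big(1-\ell_y(\theta^\circ)\big)+\big(s-\mathrm{MAP}(\theta)\big).$$

Apply (F1) to the first term. The other two terms are nonnegative matrices of rank at most one. ∎

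### A.6 Lower Bounds on the Ranks

For a scheme of ratio $\gamma$, Lemma 4 gives one polynomial bound that holds for all $s<\gamma c$. We contradict this bound when $\gamma$ exceeds the claimed value.

Fix a surjection $\pi:\{0,1\}^r\to[q]$. For an instance $\theta$ on $n_0$ variables with $\mathrm{MAP}(\theta)\le s<c$, apply $\pi$ blockwise and set $f=c-\theta\circ\pi$. This is a positive function of $\ell=rn_0$ bits, of degree at most $rk$. Composing with a right inverse of $\pi$ turns a function of $D$ bits into a function of at most $D$ variables.

*The linear case.* Suppose that $\gamma>\gamma_{\rm LP}$. By Lemma 5 below, there are $s<\gamma c$ and $\varepsilon>0$ with the following property. For every $D$, some instance $\theta$ has $\mathrm{MAP}(\theta)\le s$ and a level-$D$ Sherali–Adams functional with $\tilde{\mathbb E}\theta\ge c+\varepsilon$.

Add unused variables so that $1/\ell<\varepsilon$. Since $f\le1$, the functional is negative on $c+\mathbb Ef/\ell-\theta$. So (F2) applies to $f/\mathbb Ef$.

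Use variables $(i,u)\in[n_0]\times(\{0,1\}^b)^r$, so that $n=n_02^{rb}$. A row of the matrix in (F2) selects one variable for each $i$, and we place $\theta$ on the selected variables. A column $w$ gives the variable $(i,u)$ the state

$$\pi\big(g_b(u_1,w_{i,1}),\dots,g_b(u_r,w_{i,r})\big).$$

Up to scaling and repeated rows or columns, that matrix is thus a submatrix of $M^n_{c,s}$. For large $b$, its nonnegative rank is at least $(n/n_0)^{c_1(D-8rk)/r}$. Choosing $D$ large and then letting $b\to\infty$ contradicts Lemma 4.

*The semidefinite case.* Suppose that $\gamma>\gamma_{\rm SDP}$. For every $D$, choose $\theta$ and $c<\mathrm{SOS}_D(\theta)$ with $s:=\mathrm{MAP}(\theta)<\gamma c$. Then $c-\theta$ is not a sum of squares of elements of $\mathcal V_D$, so (F3) applies to $f$.

Use the variable set $[N]^r$, so that $n=N^r$. A row $S$, split into consecutive blocks of length $r$, selects $n_0$ variables that carry $\theta$. A column $w$ gives the variable $(j_1,\dots,j_r)$ the state $\pi(w_{j_1},\dots,w_{j_r})$. So $M^n_{c,s}$ has a submatrix of psd rank at least $c_f(N/\log N)^{(D-1)/2}$. Again, a large $D$ contradicts Lemma 4.

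### A.7 Sherali–Adams Gaps

A *level-$D$ Sherali–Adams functional* is a linear functional on $\mathcal V_D$ that maps $1$ to $1$ and is nonnegative on every nonnegative function of at most $D$ variables.

The next lemma is the constant-level case of the theorem of Ghosh and Tulsiani [17]. They state it for a single predicate with shifts. We include a proof for general $\Gamma$, using the noisy propagation method described in [17, 33].

**Lemma 5.** *For every instance $\theta$, every $\varepsilon>0$ and every $D\ge k$, some instance $\theta'$ has $\mathrm{MAP}(\theta')\le\mathrm{MAP}(\theta)+\varepsilon$ and a level-$D$ functional with $\tilde{\mathbb E}\theta'\ge\mathrm{LP}(\theta)-\varepsilon$.*

*Proof.* It suffices to obtain errors $O_k(\varepsilon)$ for small $\varepsilon$. Choose $R\ge2$ so that $\tau=D^2(1-\varepsilon)^R$ satisfies $2\tau(3q)^D\le\varepsilon$.

*The instance.* Replace each variable by $N$ copies. Draw $\Delta N$ factors independently from $\theta$, and attach each to uniformly random copies of its variables. Under a fixed labeling, a sampled factor has expected value at most $\mathrm{MAP}(\theta)$. For a large constant $\Delta$, Hoeffding's inequality and a union bound show that, with high probability, every labeling has average value at most $\mathrm{MAP}(\theta)+\varepsilon$.

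The new variables and factors inherit the marginals of an optimal $\mu\in\mathcal L_G$. With high probability, these marginals have average value at least $\mathrm{LP}(\theta)-\varepsilon$. The expected number of cycles of any fixed length stays bounded as $N\to\infty$. We can therefore delete $o(N)$ factors so that the factor graph has girth above $2D^2R$. Let $\theta'$ give equal weight to the remaining factors.

*Local distributions.* For a set $S$ of at most $D$ variables, let $H_S$ consist of $S$ and all paths of length at most $R$ between its elements. By the girth bound, $H_S$ is a forest. Delete its edges independently with probability $\varepsilon$. On each remaining tree, sample independently from the Markov distribution with the inherited marginals. Let $\mathcal D_S$ be the resulting law on $S$.

For $S'\subseteq S$, use the same deletions in $H_{S'}$ and $H_S$. Given the deletions, the law on $S'$ depends only on the surviving paths between its elements. These paths agree in the two forests unless one of length above $R$ survives. So $\mathcal D_{S'}$ is within total variation distance $\tau$ of the marginal of $\mathcal D_S$.

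*Exact consistency.* Write $g=\sum_{S'}g_{S'}$ for the Efron–Stein decomposition under the uniform measure, and set $\tilde{\mathbb E}_0g=\sum_{S'}\mathbb E_{\mathcal D_{S'}}g_{S'}$. If $g\ge0$ depends only on $S$, then

$$|\tilde{\mathbb E}_0g-\mathbb E_{\mathcal D_S}g|\le2\tau\,3^D\|g\|_\infty\le\varepsilon\,\mathbb E_{\rm unif}\,g.$$

Hence $\tilde{\mathbb E}=(\tilde{\mathbb E}_0+\varepsilon\,\mathbb E_{\rm unif})/(1+\varepsilon)$ satisfies $\tilde{\mathbb E}g\ge\mathbb E_{\mathcal D_S}g/(1+\varepsilon)$. In particular, it is a level-$D$ functional.

Finally, let $S$ be the scope of a factor. If the factor is unary, $\mathcal D_S$ is its inherited marginal. Otherwise its edges lie in $H_S$ and all survive with probability at least $1-k\varepsilon$, in which case the law on $S$ is again the inherited marginal. Thus $\tilde{\mathbb E}\theta'\ge\mathrm{LP}(\theta)-O_k(\varepsilon)$. ∎
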